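\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\qa}{q^{\mathrm{AMP}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Success Exponents Beyond the Computational Thresholds\\ of the Spiked Matrix-Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often an algorithm can beat the computational thresholds of multi-modal inference. For a spiked matrix and a spiked tensor with a common factor, Tabanelli, Mergny, Zdeborov\'a and Krzakala obtained two such thresholds from the local stability of the state evolution of Approximate Message Passing (AMP). We show that these thresholds describe the zero set of a rate function, and we determine the whole function. Consider any finite family of spiked tensors that share spherical spikes of dimension proportional to $N$. Among all algorithms making $T$ adaptive tensor-vector products, with $1\ll T\ll N$, the best probability of reaching prescribed overlaps $p$ is $e^{-NI(p)+o(N)}$, where $I(p)$ is the infimum of an explicit action. Noisy gradient ascent with orthogonal steps attains this exponent, and $I$ vanishes exactly below the AMP fixed point. In the matrix-tensor model, both thresholds are therefore sharp up to a linear number of products. For that model we also classify the fixed points, reach the AMP overlaps without an informative initialization, and give explicit formulas for $I$.
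\end{abstract}

\section{Introduction}

Computational thresholds in high-dimensional inference are often located by following one algorithm, Bayes-AMP, and asking when an uninformative fixed point of its state evolution loses stability. This leaves two questions open. Can a different algorithm, run for much longer, cross the threshold? If it typically cannot, how small is its chance of doing so? The second question asks for a measure of hardness at each point of the phase diagram.

We answer both questions for algorithms that access the data through matrix-vector and tensor-vector products. This class contains AMP, gradient descent, discretized Langevin dynamics, and spectral methods implemented by power iteration on the matrix or on contractions of the tensor, with any curriculum.

\myparagraph{The matrix-tensor model ---}
In the model of Tabanelli, Mergny, Zdeborov\'a and Krzakala \cite{TMZK}, four independent vectors $u^\star,v^\star,x^\star,y^\star$ are uniform on the spheres of radius $\sqrt{N_k}$ in $\R^{N_k}$, $k=1,\dots,4$, with $N_k/N_1\to\alpha_k$. One observes
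\begin{equation}\label{eq:mt}
Y_m=\frac{u^\star\otimes v^\star}{\sqrt{N_1}}+\sqrt{\Delta_m}\,Z_m,\qquad
Y_t=\frac{u^\star\otimes x^\star\otimes y^\star}{N_1}+\sqrt{\Delta_t}\,Z_t,
\end{equation}
where the noise entries are independent standard Gaussians. Set
\[
\delta_c:=\sqrt{\alpha_3\alpha_4}\,\frac{\alpha_2-\Delta_m^2}{\alpha_2+\Delta_m}.
\]
The main theorem of that work \cite[Theorem 3.1]{TMZK} concerns the state evolution of Bayes-AMP. The null fixed point loses stability at $\Delta_m=\sqrt{\alpha_2}$. The fixed point that recovers only the matrix loses stability at $\Delta_t=\delta_c$. For $\Delta_t<\delta_c$, at least one stable fixed point has four positive overlaps.

\myparagraph{Main results ---}
We strengthen this theorem as follows.
\begin{enumerate}[label=\roman*)]
\item We determine the exponential rate of the best success probability, for every target vector of overlaps (Theorem~\ref{th:main}). The upper bound allows a small linear number of adaptive products and unlimited computation between them. The lower bound uses a bounded number of gradient evaluations. The result holds for any number of spikes and modalities, of any orders.
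\item In the model \eqref{eq:mt}, such algorithms weakly recover the matrix if and only if $\Delta_m<\sqrt{\alpha_2}$, and the tensor if and only if $\Delta_t<\delta_c$ (Theorem~\ref{th:mt}). We show that at most three fixed points have four positive overlaps, and we identify the fixed point that bounds the performance. Away from a spinodal, it is reached with $O(\log N_1)$ products and no side information.
\item We evaluate the exponent (Theorem~\ref{th:explicit}). For example, let $\Delta_t\ge\delta_c$ and $\kappa=\max(\delta_c,0)/\Delta_t$. The best probability of obtaining a small squared overlap $\tau$ with $x^\star$ is
\[
\exp\Big(-\frac{N_3\tau}{2}\Big[\frac{(1-\kappa)^2}{1+\kappa\sqrt{\alpha_3/\alpha_4}}+o(1)\Big]\Big),
\]
as $N_1\to\infty$ and then $\tau\to0$. The bracket equals $1$ for a blind guess and vanishes at the threshold.
\end{enumerate}
The impossibility results are unconditional, but they concern this access model. We do not claim them for all polynomial-time algorithms.

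\myparagraph{Related works ---}

{\bf Spiked tensor models} and their computational gaps were studied in \cite{RM,LMLKZ}, and the symmetric matrix-tensor model in \cite{SM}. The mutual information of general finite-rank models is computed in \cite{CMX}. Sharp spectral thresholds for several correlated matrices are obtained in \cite{DHL,YSL}.

{\bf The optimality of AMP} among first-order methods was proved for matrix models in \cite{CMW,MWu}, for a bounded number of iterations and at the level of typical behavior. Simchowitz, El Alaoui and Recht \cite{SER} used likelihood ratios to bound the success probability of adaptive matrix-vector algorithms, and proved that PCA needs logarithmically many products. These are the closest precedents of our upper bound, and the reduction to orthogonal queries comes from \cite{SER,MWu}. A separate line of work compares AMP with polynomial estimators \cite{MWein,Li}, and now reaches degree $o(N)$ in the spiked Wigner model \cite{FJSW}. It concerns the mean squared error of a different class of estimators. To our knowledge, none of these works identifies the optimal success exponent.

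{\bf Large deviations} of the overlap of one particular estimator, the top eigenvector of a spiked Gaussian matrix, were computed in \cite{BG}. Optimizing the exponent over algorithms is analogous to finding the strong converse exponent of a channel above capacity \cite{Ari,DK}.

{\bf Spin glass optimization} by orthogonal increments goes back to \cite{Sub}; see also \cite{AMS}. Our algorithm is of this type, and we analyze it by Gaussian conditioning as in \cite{Bol}. The cross term of our action resembles the algorithmic threshold of Huang and Sellke \cite{HS}, and its dual resembles the Crisanti--Sommers functional \cite{CS}. The new ingredient of our upper bound is a comparison with a model in which the unexplored part of each spike is too long, and is shortened as the algorithm runs.

\section{Definitions}

\myparagraph{Notations ---}
Inequalities, products and quotients of vectors in $\R^K$ are taken coordinatewise, and $a\cdot b$ is their scalar product. Norms are Euclidean, and $t_+=\max(t,0)$.

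There are $K$ independent spikes $w_k$, uniform on the unit spheres of $\R^{N_k}$, with $N_k/N\to\alpha_k\in(0,\infty)$. A \emph{modality} is a word $e=(k_1,\dots,k_d)$ in $\{1,\dots,K\}$, with $d\ge1$ and repetitions allowed, together with a strength $\lambda_e>0$. For $m=(m_1,\dots,m_K)$ write $m^{\otimes e}=m_{k_1}\otimes\dots\otimes m_{k_d}$. For finitely many modalities we observe
\begin{equation}\label{eq:model}
Y_e=\sqrt{N\lambda_e}\;w^{\otimes e}+Z_e,
\end{equation}
where all noise entries are independent standard Gaussians. Modalities of order one represent side information. The \emph{mixture} and the \emph{Hamiltonian} are
\[
\xi(q)=\sum_e\lambda_e\,q_{k_1}\cdots q_{k_d},\qquad
H(m)=\sum_e\sqrt{N\lambda_e}\,\langle Y_e,m^{\otimes e}\rangle .
\]
After rescaling, \eqref{eq:mt} is the case $K=4$, $N=N_1$, $\alpha_1=1$ and
\begin{equation}\label{eq:ximt}
\xi(q)=\lambda_mq_1q_2+\lambda_tq_1q_3q_4,\qquad
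\lambda_m=\frac{\alpha_2}{\Delta_m},\quad \lambda_t=\frac{\alpha_3\alpha_4}{\Delta_t}.
\end{equation}
The strengths may depend on $N$ as long as they converge. This only adds $o(1)$ terms to our estimates, and we do not display them.

\myparagraph{First-order algorithms ---}
The parameters of the model are known to the algorithm.

\begin{definition}
A \emph{query} specifies a modality $e$ and a vector for every slot of $Y_e$ but one. The answer is the vector obtained by contracting $Y_e$ with them. A \emph{$T$-query algorithm} makes at most $T$ queries and outputs unit vectors $\hat w_1,\dots,\hat w_K$. The queries and outputs are arbitrary measurable functions of the earlier answers and of independent random seeds. For $p\in[0,1)^K$ let
\[
\mathsf P_N(p,T):=\sup\ \Pb\big(\langle\hat w_k,w_k\rangle^2\ge p_k\text{ for all }k\big).
\]
The supremum is over $T$-query algorithms, and the probability is over spikes, noise and seeds.
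\end{definition}

\myparagraph{State Evolution ---}
Let $\gamma_k(q)=\alpha_kq_k/(1-q_k)$. This is the strength of the side information that yields squared overlap $q_k$. The Bayes state evolution (SE) is the order-preserving map $F$ defined by
\begin{equation}\label{eq:se}
\gamma(F(q))=\nabla\xi(q),\qquad\text{that is,}\qquad
F_k(q)=\frac{\partial_k\xi(q)}{\alpha_k+\partial_k\xi(q)} .
\end{equation}
For \eqref{eq:ximt} this is the recursion of \cite{TMZK}, with the aspect ratios placed as in their appendices.

For $h>0$, consider the perturbed recursion
\begin{equation}\label{eq:seh}
q^0=0,\qquad \gamma(q^{s+1})=\nabla\xi(q^s)+h\mathbf 1 .
\end{equation}
It increases to a limit $q^{(h)}\in(0,1)^K$, which is nondecreasing in $h$. The \emph{AMP fixed point} is $\qa:=\lim_{h\downarrow0}q^{(h)}$. It is a fixed point of $F$ by continuity.

\begin{definition}
An \emph{admissible path} is a pair of nondecreasing Lipschitz functions $q:[0,1]\to[0,1)^K$ and $z:[0,1]\to\R_+^K$ with $q(0)=z(0)=0$ and $z(t)\le\nabla\xi(q(t))$ for all $t$. Its \emph{action} is
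\begin{equation}\label{eq:action}
\Ac(q,z)=\frac12\sum_{k=1}^K\int_0^1\Bigg(\sqrt{\frac{\alpha_k\,\dot q_k}{1-q_k}}-\sqrt{(1-q_k)\,\dot z_k}\Bigg)^2dt .
\end{equation}
The \emph{rate function} is $I(p):=\inf\{\Ac(q,z):(q,z)\text{ admissible},\ q(1)\ge p\}$.
\end{definition}

Informally, an algorithm that has reached overlaps $q$ has access to a signal of strength $\nabla\xi(q)$, and $z$ is the part it has used. The action charges for the progress that this signal does not explain. The choice $z=0$ gives $I(p)\le-\frac12\sum_k\alpha_k\log(1-p_k)$, the exponent of a blind guess.

\section{Optimal first-order algorithm: The exact success exponent}

\begin{theorem}\label{th:main}
Consider any model \eqref{eq:model} and any $p\in[0,1)^K$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are $T_0<\infty$ and $\delta>0$ such that, for all large $N$ and all $T_0\le T\le\delta N$,
\[
e^{-N(I(p)+\varepsilon)}\le \mathsf P_N(p,T)\le e^{-N(I(p)-\varepsilon)} .
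\]
The lower bound is attained by an algorithm whose running time is linear in the size of the data.
\item[(ii)] $I(p)=0$ if and only if $p\le\qa$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bound in (i) is proved in App.~\ref{app:algo}. The upper bound is proved in App.~\ref{app:upper}, using the duality of App.~\ref{app:dual}.

For (ii), write $\gamma_k$ for $\gamma_k(q(t))$. Then
\begin{equation}\label{eq:hell}
\Ac(q,z)=\frac12\sum_k\int_0^1(1-q_k)\big(\sqrt{\dot\gamma_k}-\sqrt{\dot z_k}\big)^2dt .
\end{equation}
Let $p\le\qa$ and $h>0$. Since $\gamma(q^{(h)})\ge\gamma(\qa)+h\mathbf 1$, the sequence \eqref{eq:seh} exceeds $\qa$ after finitely many steps. Join these iterates by segments in the variable $\gamma$, and put
\begin{equation}\label{eq:cheap}
z_k=(\gamma_k-h)_+ .
\end{equation}
Between $q^s$ and $q^{s+1}$ we have $z\le\nabla\xi(q^s)\le\nabla\xi(q)$, so the path is admissible. Its action is at most $Kh/2$. Hence $I(p)=0$.

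Conversely, apply the triangle inequality in $L^2[0,t]$ to \eqref{eq:hell}. For every admissible path and every $t$, this gives
\begin{equation}\label{eq:triangle}
\Ac(q,z)\ge\frac12\sum_k(1-q_k(t))\Big(\sqrt{\gamma_k(q(t))}-\sqrt{\partial_k\xi(q(t))}\Big)_+^2 .
\end{equation}
Suppose $q(1)\not\le q^{(h)}$, and let $t$ be the first time at which $q_k(t)=q^{(h)}_k$ for some $k$. Then $q(t)\le q^{(h)}$, so $\partial_k\xi(q(t))\le\gamma_k(q^{(h)})-h$. By \eqref{eq:triangle}, there is $c(h)>0$, independent of the path, such that
\begin{equation}\label{eq:exit}
q(1)\not\le q^{(h)}\quad\Longrightarrow\quad\Ac(q,z)\ge c(h).
\end{equation}
If $p\not\le\qa$, then $p\not\le q^{(h)}$ for some $h$, and $I(p)\ge c(h)$.
\end{proof}

By a union bound, $e^{N(I(p)-2\varepsilon)}$ restarts of a $\delta N$-query algorithm on the same data all fail with high probability. We do not claim that $e^{N(I(p)+\varepsilon)}$ restarts suffice, since the rare event behind the lower bound can involve the noise as well as the seeds.

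\section{Sharp transitions in the matrix-tensor model}

We now take the mixture \eqref{eq:ximt}. Following \cite{TMZK}, let
\[
\mathcal R_0=\{\Delta_m>\sqrt{\alpha_2}\},\qquad
\mathcal R_m=\{\Delta_m<\sqrt{\alpha_2},\ \Delta_t>\delta_c\},\qquad
\mathcal R_t=\{\Delta_t<\delta_c\}.
\]
Introduce the constants
\[
a=\frac{\Delta_t}{\alpha_3},\qquad b=\frac{\Delta_t}{\alpha_4},\qquad s_c=\sqrt{ab},\qquad s_m=\frac{\alpha_2-\Delta_m^2}{\alpha_2+\Delta_m},
\]
so that $\mathcal R_t=\{s_c<s_m\}$. For $s\in[0,1)$ define, with $Q(0)=0$,
\[
Q(s)=\Big(s,\ \frac{s}{s+\Delta_m},\ \frac{(s^2-ab)_+}{s(s+b)},\ \frac{(s^2-ab)_+}{s(s+a)}\Big),\qquad
\Psi(s)=\partial_1\xi(Q(s))-\frac{s}{1-s}.
\]
Let $s^+=\inf\{s:\Psi(s)<0\}$, and let $s^-$ be the smallest zero of $\Psi$ in $[(s_m)_+,1)$.

\begin{theorem}\label{th:mt}
In the model \eqref{eq:mt} the following holds.
\begin{itemize}
\item[(i)] The fixed points of SE are $0$, the point $q_m=(s_m,Q_2(s_m),0,0)$ if $s_m>0$, and the points $Q(s)$ with $s\in(s_c,1)$ and $\Psi(s)=0$. Counted with multiplicity, there are one or three such zeros in $\mathcal R_t$, and zero or two in $\mathcal R_0\cup\mathcal R_m$. Such a point $Q(s)$ is linearly stable if and only if $\Psi'(s)<0$.
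\item[(ii)] $\qa=Q(s^+)$. This point is $0$ if $\Delta_m\ge\sqrt{\alpha_2}$. It is $q_m$ if $\Delta_m<\sqrt{\alpha_2}$ and $\Delta_t\ge\delta_c$. In $\mathcal R_t$, both $Q(s^-)$ and $Q(s^+)$ have four positive coordinates. Moreover $s^-=s^+$, except on the spinodal in $\mathcal R_t$ where $s^-$ is a double zero of $\Psi$.
\item[(iii)] For every $\varepsilon>0$ there are $c,\delta>0$ such that, for large $N$, every $\delta N$-query algorithm satisfies
\[
\Pb\big(\langle\hat w_k,w_k\rangle^2\ge Q_k(s^+)+\varepsilon\text{ for some }k\big)\le e^{-cN}.
\]
\item[(iv)] For every $\varepsilon>0$, a polynomial-time algorithm with $O(\log N)$ queries achieves $\langle\hat w_k,w_k\rangle^2\ge Q_k(s^-)-\varepsilon$ for all $k$, with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
Items (i) and (ii) are proved in App.~\ref{app:fixed}. Item (iii) follows from (ii) and Theorem~\ref{th:main}, applied to targets with one nonzero coordinate. Item (iv) is proved in App.~\ref{app:spectral}.
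\end{proof}

The sequential spectral method of \cite[Theorem 5.1]{TMZK} already gives positive overlaps in $\mathcal R_t$. Its squared overlaps are $Q(s_m)$. Since $s^->s_m$ there, item (iv) improves all four of them. Item (iii) shows that, off the spinodal, no choice of loss or curriculum improves them further within $\delta N$ queries.

\section{Explicit exponents}

For $q\in[0,1)^K$ define the potential
\begin{equation}\label{eq:U}
U(q)=\frac12\sum_k\ \sup_{\mu\ge0}\Big\{\alpha_k\log\frac{1-q_k+\mu}{(1-q_k)(1+\mu)}-\mu\,\partial_k\xi(q)\Big\}.
\end{equation}

\begin{theorem}\label{th:explicit}
In the model \eqref{eq:mt} the following holds.
\begin{itemize}
\item[(i)] If $\Delta_t\ge\delta_c$ and $\kappa=(\delta_c)_+/\Delta_t$, then
\[
\lim_{\tau\downarrow0}\frac{I(0,0,\tau,0)}{\tau}=\frac{\alpha_3}{2}\cdot\frac{(1-\kappa)^2}{1+\kappa\sqrt{\alpha_3/\alpha_4}} .
\]
\item[(ii)] For all parameters, $I(p)\ge\inf_{q\ge p}U(q)$. If $s_m^3\ge2(\alpha_3+\alpha_4)(1-s_m)^2$, then equality holds for every $\Delta_t$ and every $p$.
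\end{itemize}
\end{theorem}

\begin{proof}
See App.~\ref{app:explicit}.
\end{proof}

For the ratios $(\alpha_2,\alpha_3,\alpha_4)=(1.5,0.8,1)$ used in the figures of \cite{TMZK}, the condition in (ii) holds whenever $\Delta_m\le0.4$.

In the symmetric matrix-tensor model of \cite{SM}, the cost of reaching the informative fixed point is a single integral.

\begin{proposition}\label{prop:sym}
Let $K=1$, $\alpha_1=1$ and $\xi(q)=\lambda_2q^2/2+\lambda_3q^3/3$ with $0<\lambda_2<1$. Suppose that SE has a fixed point $\bar q>0$, and let $q_*$ be the smallest positive solution of $(1-q)^2\xi''(q)=1$. Then, for all $p\le\bar q$,
\[
I(p)=\frac12\int_0^{\min(p,q_*)}\frac{\big(1-(1-u)\sqrt{\xi''(u)}\big)^2}{1-u}\,du .
\]
\end{proposition}

\begin{proof}
See App.~\ref{app:explicit}.
\end{proof}

Thus $I$ is constant on $[q_*,\bar q]$. The whole cost is paid before the overlap reaches $q_*$.

\section{Conclusion}

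The stability thresholds of the matrix-tensor model are sharp for every algorithm that uses a small linear number of tensor-vector products. Beyond them, the best success probability decays at the rate given by the action \eqref{eq:action}. The same formula covers all multi-modal spiked models with spherical priors.

Two problems remain open. One is the exponent for algorithms with unrestricted access to the data and polynomial running time. The other is the exact number of restarts needed on a typical instance, for which $I$ provides a lower bound.

\appendix

\section{The algorithm and its success probability}\label{app:algo}

We use the following notation here and in App.~\ref{app:upper}. Given orthonormal vectors $a_k^1,a_k^2,\dots$ in each $\R^{N_k}$, let $V_k^s$ be the span of the first $s$. Let $P_e^s$ be the orthogonal projection onto the span of the product tensors, of the shape of $Y_e$, that have at most one factor outside the spaces $V^s_k$. In orthonormal bases that begin with the $a_k^j$, it keeps the entries with at most one index larger than $s$. For a sequence $q^s\in[0,1)^K$ we write $\chi^s=\nabla\xi(q^s)$.

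\subsection{Noisy gradient ascent with orthogonal steps}

A \emph{schedule} is a pair of deterministic sequences in $\R^K$,
\[
0=q^0\le\dots\le q^n<\mathbf 1,\qquad 0=z^0\le\dots\le z^n,\qquad\text{with } z^s\le\chi^{s-1}\text{ for }s\ge1 .
\]
Put $h^s=z^s-z^{s-1}$ and $\rho^s=\chi^s-z^s$, so that $0\le h^s\le\rho^{s-1}$. Start from $m^0=0$, and let $g_k^s$ denote the projection of $\nabla_kH(m^s)/\sqrt N$ onto $(V_k^s)^\perp$. For $s=1,\dots,n$ and each $k$, draw a fresh standard Gaussian vector $G_k^s$ in $(V_k^{s-1})^\perp$ and set
\begin{equation}\label{eq:algo}
\beta_k^s=\frac{\sqrt{h_k^s}}{\rho_k^{s-1}}\,g_k^{s-1}+\sqrt{1-\frac{h_k^s}{\rho_k^{s-1}}}\;G_k^s,\qquad
a_k^s=\frac{\beta_k^s}{\|\beta_k^s\|},\qquad
m_k^s=m_k^{s-1}+\sqrt{q_k^s-q_k^{s-1}}\;a_k^s .
\end{equation}
Fractions with numerator $0$ are read as $0$. Each step needs one gradient of $H$, hence a bounded number of queries and linear time. The output is $\hat w_k=m_k^n/\|m_k^n\|$. Define
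\[
\Ac_n=\frac12\sum_{s=1}^n\sum_k\Bigg(\sqrt{\frac{\alpha_k(q_k^s-q_k^{s-1})}{1-q_k^s}}-\sqrt{(1-q_k^{s-1})\,h_k^s}\Bigg)^2 .
\]

\begin{lemma}\label{lem:algo}
Fix a schedule and $\varepsilon>0$. For large $N$ and every fixed $w$, the event
\[
\Big|\langle a_k^s,w_k\rangle-\sqrt{q_k^s-q_k^{s-1}}\Big|\le\varepsilon\quad\text{for all }k,s
\]
has probability at least $e^{-N(\Ac_n+\varepsilon)}$. If $\Ac_n=0$, it has probability at least $1-e^{-cN}$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $w_k^s$ be the projection of $w_k$ onto $(V_k^s)^\perp$, and let $R_k^s=\langle m_k^s,w_k\rangle$. Define
\[
\tilde\rho^0=\nabla\xi(0),\qquad
\tilde\rho^s=(1-h^s/\rho^{s-1})\,\tilde\rho^{s-1}+\nabla\xi(R^s)-\nabla\xi(R^{s-1}).
\]
If $R^j=q^j$ for all $j\le s$, then $\tilde\rho^s=\rho^s$.

\emph{Conditional law.} We claim that, given $\beta^1,\dots,\beta^s$, the vectors $g_k^s$ and the tensors $(\mathrm{Id}-P_e^s)Z_e$ are independent and Gaussian. The tensors are standard on $\ker P_e^s$. The vector $g_k^s$ has mean $\sqrt N\tilde\rho_k^sw_k^s$ and covariance $\rho_k^s\,\mathrm{Id}$ on $(V_k^s)^\perp$.

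For $s=0$ this holds because $\nabla H(0)$ involves only the modalities of order one. Assume the claim at step $s-1$. Then $\beta_k^s$ has identity covariance on $(V_k^{s-1})^\perp$. It is uncorrelated with, hence independent of, the remainder $g_k^{s-1}-\sqrt{h_k^s}\beta_k^s$. This remainder has covariance $(\rho_k^{s-1}-h_k^s)\mathrm{Id}$, and its mean is $1-h_k^s/\rho_k^{s-1}$ times that of $g_k^{s-1}$.

Now condition on $\beta^s$ as well. Since $\beta_k^s\in V_k^s$, the vector $g_k^s$ is the projection onto $(V_k^s)^\perp$ of the remainder plus
\[
N^{-1/2}\big(\nabla_kH(m^s)-\nabla_kH(m^{s-1})\big).
\]
After projection, the signal part of this increment is $\sqrt N(\partial_k\xi(R^s)-\partial_k\xi(R^{s-1}))w_k^s$. Its noise part uses only the entries of the $Z_e$ that have at least one index equal to $s$ and exactly one index larger than $s$, the latter in a slot of type $k$. These entries lie in $\ker P_e^{s-1}$ and in the range of $P_e^s$. Different coordinates and different $k$ use disjoint entries. Summing the squared coefficients gives variance $\chi_k^s-\chi_k^{s-1}$ per coordinate. As $\rho^{s-1}-h^s+\chi^s-\chi^{s-1}=\rho^s$, the claim follows.

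\emph{One step.} Suppose that the overlaps of the first $s-1$ steps are within $\eta$ of their targets. Decompose $\beta_k^s/\sqrt N$ into its component $X_k$ along $w_k^{s-1}$ and an independent orthogonal part of norm $X_k'$. By the claim, $X_k$ is Gaussian with variance $1/N$ and mean $\sqrt{(1-q_k^{s-1})h_k^s}+O(\eta)$. Also, $X'_k$ is within any fixed distance of $\sqrt{\alpha_k}$, except with exponentially small probability. We have
\[
\langle a_k^s,w_k\rangle=\|w_k^{s-1}\|\,\frac{X_k}{\sqrt{X_k^2+X_k'^2}},\qquad \|w_k^{s-1}\|^2=1-q_k^{s-1}+O(\eta).
\]
At $X_k=\sqrt{\alpha_k(q_k^s-q_k^{s-1})/(1-q_k^s)}$ and $X_k'=\sqrt{\alpha_k}$, this overlap equals $\sqrt{q_k^s-q_k^{s-1}}+O(\eta)$.

Hence, given $\eta'>0$, we can choose $\eta\le\eta'$ so small that step $s$ is within $\eta'$ of its target with conditional probability at least $e^{-N(A_s+\varepsilon/n)}$, where $A_s$ is the $s$-th term of $\Ac_n$. If $A_s=0$, the required value of $X_k$ is within $O(\eta)$ of its mean, and the conditional probability of failure is exponentially small. Choose the tolerances backwards from $s=n$ and multiply these bounds.
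\end{proof}

\subsection{Lower bound in Theorem~\ref{th:main}(i)}

Take an admissible path with $q(1)\ge p$ and action at most $I(p)+\varepsilon/4$. Extend it by a short segment on which $z$ is constant, and reparametrize. We may then assume that $q_k(1)>p_k$ for all $k$ and that the action is at most $I(p)+\varepsilon/2$.

Set $q^s=q(s/n)$ and $z^s=z((s-1)_+/n)$. This is a schedule. The difference quotients of $q$ and $z$ are bounded and converge almost everywhere to $\dot q$ and $\dot z$, so $\Ac_n\to\Ac(q,z)$. Fix a large $n$ and apply Lemma~\ref{lem:algo} with a small enough tolerance. On its event, $\langle\hat w_k,w_k\rangle^2$ is close to $q_k(1)$, and hence at least $p_k$. \qed

\section{Dual form of the action}\label{app:dual}

For $u\in[0,1)$ and $\mu\ge0$ let
\[
\ell(u,\mu)=\frac1{1-u}-\frac1{1-u+\mu}.
\]
This is nonnegative and increasing in $\mu$.

\begin{lemma}\label{lem:dual}
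Let $\alpha>0$, let $q:[0,1]\to[0,1)$ be nondecreasing and Lipschitz, and let $\chi:[0,1]\to\R_+$ be continuous. For $z$ nondecreasing and Lipschitz with $z(0)=0$, let
\[
A(z)=\int_0^1\Big(\sqrt{\alpha\dot q/(1-q)}-\sqrt{(1-q)\dot z}\Big)^2dt .
\]
Then
\[
\inf_{z\le\chi}A(z)=\sup_\nu\Big\{\alpha\int_0^1\ell(q,\mu)\,\dot q\,dt-\int\chi\,d\nu\Big\},
\]
where $\nu$ ranges over the finite positive measures on $[0,1]$ and $\mu(t)=\nu([t,1])$.
\end{lemma}

\begin{proof}
We have $\int z\,d\nu=\int\mu\dot z\,dt$. Minimizing pointwise in $\dot z$ gives
\begin{equation}\label{eq:pointwise}
\min_z\Big\{A(z)+\int z\,d\nu\Big\}=\alpha\int_0^1\ell(q,\mu)\,\dot q\,dt,\qquad\text{attained at }\ \dot z=\frac{\alpha\dot q}{(1-q+\mu)^2}.
\end{equation}
This proves that the infimum is at least the supremum.

For the converse, let $\eta>0$. The functional $A$ is convex and nonnegative, and $z=0$ satisfies the constraint $z\le\chi+\eta$ strictly in $C[0,1]$. Under this Slater condition, the Lagrange duality theorem \cite[\S8.6]{Lue} provides a finite positive measure $\nu$ with
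\[
\inf_{z\le\chi+\eta}A(z)=\inf_z\Big\{A(z)+\int(z-\chi-\eta)\,d\nu\Big\}.
\]
By \eqref{eq:pointwise}, this is at most the supremum in the statement.

Finally, if $z\le\chi+\eta$ then $(z-\eta)_+\le\chi$. This replacement sets $\dot z$ to zero on an initial interval on which $\int\dot z\le\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:shift}
A((z-\eta)_+)\le A(z)+2\sqrt{\alpha\eta}.
\end{equation}
Let $\eta\to0$.
\end{proof}

\section{Upper bound on the success probability}\label{app:upper}

\subsection{Reduction to orthogonal queries}

By conditioning on the seeds, we may assume that the algorithm is deterministic. We give it a stronger oracle. At the start it sees all the $P_e^0Y_e$. In round $s$ it chooses a unit vector $a_k^s\perp V_k^{s-1}$ for each $k$, and then sees all the $P_e^sY_e$. Let $\mathcal F_s$ be the information available after round $s$, so that $a^s$ is $\mathcal F_{s-1}$-measurable.

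A query can be answered as soon as its vectors lie in the spaces $V_k^s$. One more round puts the outputs in these spaces. Thus $n=d_{\max}T+1$ rounds simulate any $T$-query algorithm, where $d_{\max}$ is the largest order of a modality. Unused directions are chosen arbitrarily. Put
\[
c_k^s=\langle a_k^s,w_k\rangle,\qquad q_k^s=\sum_{j\le s}(c_k^j)^2,\qquad \chi^s=\nabla\xi(q^s).
\]
Success implies $q^n\ge p$.

Let $\Qb$ be the law under which $Y_e=Z_e$. The projections $P_e^s$ are increasing and $\mathcal F_{s-1}$-measurable. By induction, under $\Qb$ and given $\mathcal F_s$, the unseen parts $(\mathrm{Id}-P_e^s)Y_e$ are independent standard Gaussians on $\ker P^s_e$. Consequently, for any tuple $v$ of vectors, not necessarily of unit length, the law of the data with spikes $v$ has density on $\mathcal F_s$ equal to
\[
L_s(v)=\exp\sum_e\Big(\sqrt{N\lambda_e}\,\langle Y_e,P_e^sv^{\otimes e}\rangle-\frac{N\lambda_e}2\|P_e^sv^{\otimes e}\|^2\Big).
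\]
Moreover $\E_\Qb[L_s(v)\mid\mathcal F_{s-1}]=L_{s-1}(v)$, also when $v$ is $\mathcal F_{s-1}$-measurable.

Suppose that $m_k\in V_k^s$, $v_k\perp V_k^s$ and $q_k=\|m_k\|^2$. Then $P_e^s(m+v)^{\otimes e}$ consists of the terms of degree at most one in $v$, and these terms are mutually orthogonal. Therefore
\begin{equation}\label{eq:linear}
\log L_s(m+v)=H(m)-\frac N2\xi(q)+\sum_k\Big(\langle\nabla_kH(m),v_k\rangle-\frac N2\partial_k\xi(q)\|v_k\|^2\Big).
\end{equation}

\subsection{Comparison with longer spikes}

One coordinate of a uniform point on the sphere of squared radius $r$ in $\R^d$ has density
\[
\pi_d(c;r)=C_d\,r^{-1/2}(1-c^2/r)_+^{(d-3)/2}.
\]
For a deterministic sequence $\mu^1\ge\dots\ge\mu^n\ge\mu^{n+1}=0$ in $\R^K$, define the following functions of the array $c$:
\[
\Pi_s^\mu=\prod_{j\le s}\prod_k\pi_{N_k-j+1}\big(c_k^j;\,1-q_k^{j-1}+\mu_k^j\big),\qquad
\Gamma_s^\mu=\frac12\sum_{j\le s}(\mu^j-\mu^{j+1})\cdot\chi^{j-1}.
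\]

\begin{lemma}\label{lem:key}
If $n\le\min_kN_k-3$, then under the model \eqref{eq:model} every algorithm satisfies
\[
\E\Big[\frac{\Pi_n^\mu}{\Pi_n^0}\,e^{-N\Gamma_n^\mu}\Big]\le1 .
\]
\end{lemma}

\begin{proof}
In this proof $c$ is an integration variable, and $m_k^s=\sum_{j\le s}c_k^ja_k^j$. For $r\in\R_+^K$ let
\[
M_s(c;r)=\E_\Qb\,\E_v\,L_s(m^s+v),
\]
where, given $\mathcal F_s$, the $v_k$ are independent and uniform on the spheres of squared radius $r_k$ in $(V_k^s)^\perp$. It depends on $c$ only through $c^1,\dots,c^s$, and $M_0=1$. Since $m^s$ and the spaces $V_k^s$ are $\mathcal F_{s-1}$-measurable, we also have
\begin{equation}\label{eq:Mprev}
M_s(c;r)=\E_\Qb\,\E_v\,L_{s-1}(m^{s-1}+c^sa^s+v).
\end{equation}
We use three facts.

(a) \emph{The function $r\mapsto e^{N\chi^{s-1}\cdot r/2}M_s(c;r)$ is nondecreasing.} Insert \eqref{eq:linear}, at time $s-1$, into \eqref{eq:Mprev}. After multiplication by $e^{N\chi^{s-1}\cdot r/2}$, the only factors that depend on $r$ are the averages $\E_v\cosh\langle\nabla_kH(m^{s-1}),v_k\rangle$. These are nondecreasing in the radius.

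(b) \emph{For $r>0$, with $(c^s)^2$ taken coordinatewise,}
\[
\int M_s\big(c;r-(c^s)^2\big)\prod_k\pi_{N_k-s+1}(c_k^s;r_k)\,dc^s=M_{s-1}(c;r).
\]
Indeed, under this integral the vector $c_k^sa_k^s+v_k$ in \eqref{eq:Mprev} is uniform on the sphere of squared radius $r_k$ in $(V_k^{s-1})^\perp$.

(c) \emph{The array of true overlaps has density $\Pi_n^0\,M_n(c;\mathbf 1-q^n)$ on $\{q^n<\mathbf 1\}$.} Indeed, the joint law of $w$ and the information $\mathcal F_n$ has density $L_n(w)$ with respect to the product of the prior and $\Qb$. Under this product, given $\mathcal F_n$, the overlaps have density $\Pi_n^0$, and the rest of each $w_k$ is uniform on its sphere.

Now define
\[
W_s=\int_{\{q^s<\mathbf 1\}}\Pi_s^\mu\,e^{-N\Gamma_s^\mu}\,M_s(c;\mathbf 1-q^s+\mu^{s+1})\,dc^1\cdots dc^s,\qquad W_0=1 .
\]
By (a),
\[
e^{-N(\mu^s-\mu^{s+1})\cdot\chi^{s-1}/2}\,M_s(c;\mathbf 1-q^s+\mu^{s+1})\le M_s(c;\mathbf 1-q^s+\mu^s).
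\]
Insert this bound, enlarge the domain to $\{q^{s-1}<\mathbf 1\}$, and apply (b) with $r=\mathbf 1-q^{s-1}+\mu^s$. This gives $W_s\le W_{s-1}$. By (c), $W_n$ is the expectation in the statement.
\end{proof}

\subsection{Upper bound in Theorem~\ref{th:main}(i)}

We take $\delta$ small enough that $n\le\min_kN_k/2$.

\emph{Overlaps close to one.} Under the product of the prior and $\Qb$, the variable $q_k^n$ has law $\mathrm{Beta}(n/2,(N_k-n)/2)$. It exceeds $1-\eta$ with probability at most $(C\eta)^{N_k/4}$, for an absolute constant $C$. Also $\E_\Qb L_n(w)^2\le e^{N\xi(\mathbf 1)}$. By Cauchy--Schwarz, we can fix $\eta>0$, independent of $\delta$ and of the algorithm, such that for large $N$
\begin{equation}\label{eq:nearone}
\Pb\big(\max_kq_k^n>1-\eta\big)\le e^{-NI(p)} .
\end{equation}

\emph{A fixed sequence $\mu$.} Define
\[
D(\mu)=\frac12\sum_{k,s}\alpha_k\int_{q_k^{s-1}}^{q_k^s}\ell(u,\mu_k^s)\,du-\Gamma_n^\mu .
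\]
The formula for $\pi_d$ gives
\[
\log\frac{\Pi_n^\mu}{\Pi_n^0}=\sum_{k,s}\Big[\frac{N_k-s-2}2\int_{q_k^{s-1}}^{q_k^s}\ell(u,\mu_k^s)\,du-\frac12\log\Big(1+\frac{\mu_k^s}{1-q_k^{s-1}}\Big)\Big].
\]
Suppose that all $\mu_k^s\le B$ and $\max_kq^n_k\le1-\eta$. For each $k$, the integrals then sum to at most $\log(1/\eta)$, and each logarithm is at most $\log(1+B/\eta)$. Hence
\[
\log(\Pi_n^\mu/\Pi_n^0)-N\Gamma_n^\mu\ge ND(\mu)-C'n-o(N),\qquad C'=C'(K,\eta,B).
\]
Lemma~\ref{lem:key} and Markov's inequality yield
\begin{equation}\label{eq:markov}
\Pb\big(\max_kq_k^n\le1-\eta,\ D(\mu)\ge I(p)-\varepsilon/2\big)\le e^{-N(I(p)-\varepsilon/2)+C'n+o(N)} .
\end{equation}

\emph{Choice of $\mu$.} Consider an outcome with $p\le q^n<\mathbf 1$. Let $q(\cdot)$ be the piecewise linear path with $q(s/n)=q^s$. Every $z$ that makes it admissible gives action at least $I(p)$. Apply Lemma~\ref{lem:dual} to each coordinate, with $\chi=\partial_k\xi(q(\cdot))$. We obtain measures $\nu_k$, with tail functions $\mu_k(\cdot)$, such that
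\[
\frac12\sum_k\Big(\alpha_k\int_0^1\ell(q_k,\mu_k)\,\dot q_k\,dt-\int\partial_k\xi(q)\,d\nu_k\Big)\ge I(p)-\varepsilon/4 .
\]
Set $\mu_k^s=\mu_k((s-1)/n)$ for $s\le n$. On the $s$-th interval we have $\mu_k(t)\le\mu_k^s$ and $\nabla\xi(q(t))\ge\chi^{s-1}$. Therefore $D(\mu)\ge I(p)-\varepsilon/4$.

Let $B$ be an integer. Truncate each $\mu_k^s$ at $B$ and round it up to a multiple of $1/B$. This preserves monotonicity and lowers $\ell(u,\mu_k^s)$ by at most $1/B$. Summation by parts gives
\[
2\Gamma_n^\mu=\sum_s\mu^s\cdot(\chi^{s-1}-\chi^{s-2}),\qquad \chi^{-1}:=0,
\]
so $2\Gamma_n^\mu$ rises by at most $\sum_k\partial_k\xi(\mathbf 1)/B$. For $B$ large, depending only on $\varepsilon$ and the model, the rounded sequence satisfies $D(\mu)\ge I(p)-\varepsilon/2$.

There are at most $(n+1)^{KB^2}$ rounded monotone sequences. A union bound in \eqref{eq:markov}, together with \eqref{eq:nearone}, gives
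\[
\Pb(q^n\ge p)\le e^{-NI(p)}+(n+1)^{KB^2}e^{-N(I(p)-\varepsilon/2)+C'n+o(N)} .
\]
All estimates are uniform in the algorithm. It remains to choose $\delta$ with $C'd_{\max}\delta\le\varepsilon/4$. \qed

\section{Fixed points and their stability}\label{app:fixed}

We prove Theorem~\ref{th:mt}(i) and (ii).

\subsection{Reduction to one variable}

Fix $q_1=s>0$. The second SE equation gives $q_2=Q_2(s)$. Substituting the fourth equation into the third gives
\[
q_3=\frac{s^2q_3}{ab+s(s+b)q_3}.
\]
So the last three equations have exactly the solutions $(s,Q_2(s),0,0)$ and $Q(s)$. The same computation with inequalities shows that
\begin{equation}\label{eq:super}
q\in(0,1)^4,\quad q\ge F(q)\quad\Longrightarrow\quad q\ge Q(q_1).
\end{equation}
For $s>s_c$ we have $1-Q_3=b(s+a)/(s(s+b))$, and hence
\begin{equation}\label{eq:Qprime}
\frac{Q_3'}{1-Q_3}=\frac1s+\frac1{s+b}-\frac1{s+a}\in\Big(0,\frac2s\Big).
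\end{equation}
The same bounds hold for $Q_4$. In particular, $Q$ is nondecreasing.

Write $\Psi=\Psi_t-\Psi_m$, where
\[
\Psi_t(s)=\frac{\lambda_t(s^2-ab)_+^2}{s^2(s+a)(s+b)},\qquad
\Psi_m(s)=s\Big(\frac1{1-s}-\frac{\lambda_m}{s+\Delta_m}\Big)=\frac{(\alpha_2+\Delta_m)\,s\,(s-s_m)}{\Delta_m(1-s)(s+\Delta_m)} .
\]
The first SE equation reads $\Psi_m(s)=0$ at $(s,Q_2(s),0,0)$, and $\Psi(s)=0$ at $Q(s)$. A fixed point with $q_1=0$ is $0$. This gives the list of fixed points.

\subsection{Number of fixed points}

Let $C=(\alpha_2+\Delta_m)/(\Delta_m\lambda_t)$. On $(s_c,1)$, the function $-\Psi$ is a positive rational function times the polynomial
\[
S(s)=Cs^3(s-s_m)(s+a)(s+b)-(1-s)(s+\Delta_m)(s^2-ab)^2=\sum_{i=0}^6S_is^i .
\]
A reduction to degree six is used numerically in \cite{TMZK}. Expanding, we find $S_0<0$, $S_2>0$, $S_6>0$ and
\begin{align*}
S_3&=ab\,\big(2(1-\Delta_m)-Cs_m\big),\\
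S_4&=C\big(ab-s_m(a+b)\big)-\Delta_m-2ab,\\
S_5&=C(a+b-s_m)-(1-\Delta_m).
\end{align*}
More than three sign changes would require $S_3<0$, $S_4>0$ and $S_5<0$. The first and third inequalities give $s_m>\frac23(a+b)$. Then $s_m(a+b)>ab$, so $S_4<0$, a contradiction. By Descartes' rule, $S$ has at most three positive roots, counted with multiplicity.

If $s_c\ge1$ there is nothing to count. Otherwise $S(0)<0<S(1)$, and $S(s_c)$ has the sign of $s_c-s_m$. So the number of roots in $(s_c,1)$ is odd in $\mathcal R_t$ and even in $\mathcal R_0\cup\mathcal R_m$.

\subsection{Stability}

At a fixed point, the Jacobian of $F$ is $E^{-1}\nabla^2\xi$, with $E=\mathrm{diag}(\alpha_k/(1-q_k)^2)$. It has nonnegative entries and is similar to a symmetric matrix. By the Perron--Frobenius theorem, its spectral radius is below one if and only if $E-\nabla^2\xi$ is positive definite.

At $Q(s)$ with $s>s_c$, the block of this matrix on $\{2,3,4\}$ is positive definite, because
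\[
(\lambda_ts)^2=\frac{\alpha_3\alpha_4}{(1-Q_3)(1-Q_4)}<E_{33}E_{44}.
\]
Differentiating the last three SE equations in $s$ shows that the Schur complement of this block is $-\Psi'(s)$. This completes the proof of (i).

\subsection{The AMP fixed point}

By \eqref{eq:super}, $q^{(h)}\ge Q(q_1^{(h)})$, and therefore $\Psi(q_1^{(h)})\le-h<0$. Thus $q^{(h)}\ge Q(s^+)$.

Conversely, suppose $\Psi(s)<0$. Freeze $q_1=s$ and run \eqref{eq:seh} on the other three coordinates, with limit $Q^h(s)$. As $h\downarrow0$, this point decreases to a solution of the last three SE equations, which is at most $Q(s)$. For small $h$ we therefore have $\nabla\xi(Q^h(s))+h\mathbf 1\le\gamma(Q^h(s))$ in all four coordinates. Monotonicity gives $q^{(h)}\le Q^h(s)$, and so $\qa\le Q(s)$. Taking the infimum over $s$ yields $\qa=Q(s^+)$.

If $s_m\le0$, then $\Psi=-\Psi_m<0$ just to the right of $0$, so $s^-=s^+=0$. If $0<s_m\le s_c$, then $\Psi$ is positive on $(0,s_m)$ and negative just to the right of $s_m$. This includes the case $s_m=s_c$, since $\Psi_t$ vanishes to second order at $s_c$. Hence $s^-=s^+=s_m$.

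If $s_c<s_m$, then $\Psi>0$ on $(0,s_m]$, so $s^+\ge s^->s_m>s_c$. In this case $s^+=s^-$ unless the zero $s^-$ has even multiplicity, which must then be two. \qed

\section{Spectral initialization}\label{app:spectral}

We prove Theorem~\ref{th:mt}(iv). We use the following form of the BBP transition.

\begin{lemma}[\cite{BGN}]\label{lem:bbp}
Let $Z$ be a standard Gaussian matrix with $(\alpha+o(1))N$ rows and $(\alpha'+o(1))N$ columns. Let $Y=\sqrt{N(\lambda+o(1))}\,f\otimes f'+Z$, where $f,f'$ are unit vectors independent of $Z$ and $\lambda^2>\alpha\alpha'$. With probability tending to one, the top singular value of $Y$ exceeds $\|Z\|_{\mathrm{op}}$, and hence the second singular value, by a constant factor. The squared overlaps of the top singular vectors with $f$ and $f'$ converge in probability to
\[
\frac{\lambda^2-\alpha\alpha'}{\lambda(\lambda+\alpha)}\qquad\text{and}\qquad\frac{\lambda^2-\alpha\alpha'}{\lambda(\lambda+\alpha')} .
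\]
\end{lemma}

Because of the gap, $O(\log N)$ power iterations from a random start compute these singular vectors up to an error $o(1)$. Outside $\mathcal R_t$, either $Q(s^-)=0$, or $Q(s^-)=q_m$ is attained by applying Lemma~\ref{lem:bbp} to the matrix. Assume from now on that the parameters lie in $\mathcal R_t$.

\emph{Splitting the data.} We use Gaussian cloning, as in \cite{BBH}. Fix $\vartheta<1$ so close to $1$ that $\vartheta\xi$ is still in $\mathcal R_t$. For each modality, draw two fresh noise arrays $Z',Z''$. Apply to $(Y_e,Z',Z'')$ an orthogonal matrix with first column $(\sqrt\vartheta,\sqrt{(1-\vartheta)/2},\sqrt{(1-\vartheta)/2})$. Given $w$, this produces three independent copies: a main copy of strength $\vartheta\lambda_e$ and two weak copies. A query to a copy costs one query to $Y_e$.

\emph{Creating side information.} Run the sequential spectral method of \cite{TMZK} on the main copies. That is, let $(f_1,f_2)$ be the top singular pair of the matrix, and let $(f_3,f_4)$ be that of the tensor contracted with $f_1$. Lemma~\ref{lem:bbp} applies to both matrices, the second conditionally on $f_1$. Hence each $|\langle f_k,w_k\rangle|$ converges to a known positive constant.

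Let $\sigma_k$ be the sign of $\langle f_k,w_k\rangle$. Each top singular value exceeds the norm of the corresponding noise, so the signal contributes positively to it. Thus, with probability tending to one,
\begin{equation}\label{eq:signs}
\sigma_1\sigma_2=\sigma_1\sigma_3\sigma_4=1 .
\end{equation}
Contract the two weak matrices with $f_2$ and $f_1$ respectively. Contract the two weak tensors with $(f_1,f_4)$ and $(f_1,f_3)$ respectively. Given $w$, the main copies and the $f_k$, we obtain independent vectors $X_k\sim\mathsf N(\sqrt N\theta_kw_k,\mathrm{Id})$, $k=1,\dots,4$. There are known constants $h_k>0$ and a sequence $\eta_N\to0$ such that, with probability tending to one, \eqref{eq:signs} holds and $|\theta_k-\sigma_k\sqrt{h_k}|\le\eta_N$ for all $k$.

\emph{Following SE.} Treat the main copies and the $X_k$ as data from the model with mixture $\xi'(q)=\vartheta\xi(q)+h\cdot q$. Run \eqref{eq:algo}, with $q^s$ the SE iterates of $\xi'$ started at $0$ and $z^s=\gamma(q^s)$. This is a schedule with $\Ac_n=0$.

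Fix $w$ and one of the four sign vectors $\sigma$ that satisfy \eqref{eq:signs}. In the exact model $\xi'$ with spikes $\sigma_kw_k$, the main copies have the same law as ours. In that model, the event of Lemma~\ref{lem:algo} fails with probability at most $e^{-cN}$. On the event that $|\theta_k-\sigma_k\sqrt{h_k}|\le\eta_N$ for all $k$, the conditional density of our $(X_k)$ with respect to the exact model has second moment at most $e^{4N\eta_N^2}$. By Cauchy--Schwarz and a sum over $\sigma$, our failure probability is at most $o(1)+4e^{2N\eta_N^2-cN/2}$, which tends to zero.

As $n\to\infty$, $q^n$ increases to a limit that is at least the AMP fixed point of $\vartheta\xi$. As $\vartheta\uparrow1$, by Theorem~\ref{th:mt}(ii) and continuity, the latter converges to $Q(s)$ for some zero $s\ge s_m$ of $\Psi$. Thus $s\ge s^-$. It remains to choose first $\vartheta$ and then $n$. \qed

\section{Computation of the exponents}\label{app:explicit}

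\subsection{Proof of Theorem~\ref{th:explicit}(i)}

Let $\Lambda=\lambda_t(s_m)_+=\kappa\sqrt{\alpha_3\alpha_4}$. The claimed limit equals $(\sqrt{\alpha_3\alpha_4}-\Lambda)^2/(2(\alpha_4+\Lambda))$.

For the upper bound, apply Theorem~\ref{th:main}(ii) to the matrix alone. This brings $q_1$ to at least $(s_m)_+$ at arbitrarily small cost, with $q_3=q_4=0$. Then move $(q_3,q_4)$ along a segment to $(\tau,r^2\tau)$, with $z_3=\Lambda q_4$ and $z_4=\Lambda q_3$. This is admissible and costs
\[
\frac\tau2\Big[(\sqrt{\alpha_3}-r\sqrt\Lambda)^2+(r\sqrt{\alpha_4}-\sqrt\Lambda)^2\Big]+o(\tau).
\]
Minimizing over $r\ge0$ gives the claimed value.

For the lower bound, it suffices to consider paths of action $O(\tau)$. By \eqref{eq:exit}, their endpoints satisfy $q\le\qa+o(1)$ as $\tau\to0$. So $q_3,q_4=o(1)$, and $\lambda_tq_1\le\Lambda'$ for some $\Lambda'=\Lambda+o(1)$. By \eqref{eq:triangle},
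\[
2\Ac\ge(1-o(1))\Big[\big(\sqrt{\alpha_3q_3}-\sqrt{\Lambda'q_4}\big)_+^2+\big(\sqrt{\alpha_4q_4}-\sqrt{\Lambda'q_3}\big)_+^2\Big].
\]
By Cauchy--Schwarz with weights $\sqrt{\alpha_4}$ and $\sqrt{\Lambda'}$, the bracket is at least $q_3(\sqrt{\alpha_3\alpha_4}-\Lambda')_+^2/(\alpha_4+\Lambda')$. Since $q_3\ge\tau$, the result follows. \qed

\subsection{Proof of Theorem~\ref{th:explicit}(ii)}

Taking point masses at $t=1$ in Lemma~\ref{lem:dual} gives $\Ac(q,z)\ge U(q(1))$. This proves the inequality. Assume now that $s_m^3\ge2(\alpha_3+\alpha_4)(1-s_m)^2$. In particular $s_m>0$.

\emph{Every positive fixed point equals $\qa$.} For $s>s_c$, the third SE equation and \eqref{eq:Qprime} give
\[
\lambda_tQ_4Q_3'=\frac{\alpha_3Q_3}{s}\cdot\frac{Q_3'}{1-Q_3}<\frac{2\alpha_3}{s^2},
\]
and similarly with $3$ and $4$ exchanged. Hence $\Psi_t'<2(\alpha_3+\alpha_4)/s^2$ on $(0,1)$. For $s\ge s_m$, the first expression for $\Psi_m$ gives $\Psi_m'\ge s/(1-s)^2$. So $\Psi$ is strictly decreasing on $[s_m,1)$, and $s^+$ is its only zero there. A positive fixed point $Q(s)$ has $\Psi_m(s)=\Psi_t(s)>0$. Thus $s>s_m$, and so $s=s^+$.

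Our assumption does not involve $\Delta_t$, and it persists when $\Delta_m$ decreases. The same conclusion therefore holds for every mixture $\xi^\mu(q):=\xi((\mathbf 1+\mu)q)$ with $\mu\in\R_+^4$.

\emph{Choice of the endpoint.} We must show that $I(p)\le U(\bar q)$ for all $\bar q\ge p$. The function $U$ is continuous, since restricting \eqref{eq:U} to $\mu\le B$ changes it by $O(1/B)$ uniformly. We may thus assume that $\bar q$ has positive coordinates.

The $k$-th term of $U$ is nonincreasing in $\partial_k\xi$, and it vanishes when $q_k\le F_k(q)$. So the map $q\mapsto\max(q,F(q))$ does not increase $U$. Iterating it and passing to the limit, we may also assume that $\bar q\ge F(\bar q)$. The maximizers $\mu_k\ge0$ in \eqref{eq:U} then satisfy
\[
\zeta_k(\bar q_k)=\partial_k\xi(\bar q),\qquad\text{where}\quad \zeta_k(u):=\frac{\alpha_ku}{(1+\mu_k)(1+\mu_k-u)} .
\]
This says that $\bar q/(\mathbf 1+\mu)$ is a positive fixed point for $\xi^\mu$. It is therefore the AMP fixed point of $\xi^\mu$.

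\emph{The path.} Let $(\tilde q,\tilde z)$ be the path \eqref{eq:cheap} for $\xi^\mu$. Set $q=(\mathbf 1+\mu)\tilde q$ and $z=\tilde z/(\mathbf 1+\mu)$. Then $q(1)\ge\bar q$, and $q(1)\to\bar q$ as $h\to0$. For small $h$, the path $(q,z)$ is admissible for $\xi$, and
\[
z_k=\big(\zeta_k(q_k)-h/(1+\mu_k)\big)_+ .
\]
Since $\zeta_k'(u)=\alpha_k/(1-u+\mu_k)^2$, equations \eqref{eq:pointwise} and \eqref{eq:shift} give
\[
\Ac(q,z)\le\frac12\sum_k\Big(\alpha_k\int_0^{q_k(1)}\ell(u,\mu_k)\,du-\mu_k\zeta_k(q_k(1))\Big)+O(\sqrt h).
\]
The right-hand side tends to $U(\bar q)$ as $h\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}

Let $\mu_*(u)=\xi''(u)^{-1/2}-(1-u)$. This function is convex and positive at $0$, and it has the sign of the derivative of $\gamma-\xi'$. Since $\gamma-\xi'$ vanishes at $0$ and at $\bar q$, Rolle's theorem shows that $q_*$ exists and that $q_*<\bar q$. By convexity, $\mu_*$ decreases on $[0,q_*]$. Put $p_*=\min(p,q_*)$.

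For the lower bound, take an admissible path with $q(1)\ge p$, and let $t_0$ be the first time at which $q=p_*$. Apply Lemma~\ref{lem:dual} with $\mu(t)=\mu_*(q(t))$ for $t\le t_0$ and $\mu(t)=0$ afterwards. As $\xi'(0)=0$, we get
\[
2\Ac\ge\int_0^{p_*}\big(\ell(u,\mu_*)-\mu_*\xi''\big)\,du=\int_0^{p_*}\Big(\frac1{1-u}-2\sqrt{\xi''}+(1-u)\xi''\Big)\,du .
\]
This is twice the claimed value.

For the upper bound, let $q(t)=pt$. Take $z=\xi'(q)$ while $q\le p_*$, which costs exactly the claimed value. Afterwards take $\dot z=\dot\gamma$, which costs nothing by \eqref{eq:hell}. This continuation is admissible provided that, on $[q_*,\bar q]$, the function $\gamma-\xi'$ does not exceed its value at $q_*$. By convexity of $\mu_*$, this function is first nonincreasing and then nondecreasing on that interval. It is positive at $q_*$ and zero at $\bar q$, so the condition holds. \qed

\end{document}
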